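# Every sequence of memories is a latching trajectory of a dense, slowly adapting Potts network at low temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Potts associative memory with adaptation, the retrieval of one pattern can be followed by a jump to another. Simulations find that the resulting *latching* sequence changes with minute changes of the cue. We determine which sequences can occur, for Hebbian couplings and independent random patterns in which every unit is active. We assume $S\ge3$ states per unit, low temperature, slow adaptation, weak local feedback, and a threshold so negative that the quiescent state is almost empty. Each of the $N$ units has on average $C\ge\ln^2N$ connections, and the number $p$ of patterns may be as large as a small constant times $C$. We prove that, with probability tending to one, every infinite sequence of memories without immediate repetitions is retrieved in order after a suitable weak cue, in a bounded time per item. The dynamics is therefore chaotic, with topological entropy at least proportional to $\ln(p-1)$, although the couplings store no sequence. The cues are finely tuned, and the result does not describe typical cues or sparse patterns.

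## I. Introduction

A network with symmetric Hebbian couplings relaxes to a stored pattern and stays there [1, 2]. To make it run through several patterns, one usually writes their order into the couplings [3]. The Potts network [4], read as a model of the cortex, offers another route: adaptation wears out the current attractor, and the network latches onto a new one. Treves proposed that indefinitely sustained latching could underlie the open-ended productivity of language and thought [5].

Russo and Treves [6] mapped the phases in which latching is absent, transient or sustained. They also observed that, in noiseless simulations, a slight change of the cue produces a different sequence. This raises a question on which the proposal of Ref. [5] depends. How many different sequences can one network produce? Sustained latching might only circle through a few loops, or it might have an unlimited repertoire.

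Earlier work leaves this open. Single transitions have been classified [7] and treated by dynamical mean-field theory [8], and long sequences have been simulated [9]. Mathematical treatments concern chains laid out in advance, through overlaps between consecutive patterns [10] or an explicit transition matrix [11]. A reduced model in which recall moves to the most similar memory ends in a cycle [12]. Wandering among attractor ruins has long been linked to chaos [13], but we know of no proof of chaotic latching among random Hebbian memories.

We show here that, for dense patterns and in the parameter regime of Theorem 1, the repertoire is as large as it could be, even at a load proportional to the connectivity. The proof draws on two known ideas. Trajectories that follow an unstable slow branch can generate symbolic dynamics, as in the forced van der Pol oscillator [14, 15]. A degree argument can then chain such pieces together, as in the method of covering relations [16].

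Section II defines the model and Sec. III states the result. Section IV proves it, and Sec. V discusses its meaning and limits.

## II. The model

### A. Potts units

We use the network of Ref. [6], with sparsity $a=1$. Each of $N$ units has $S$ active states and a quiescent one. The entries $\xi_i^\mu$ of the $p$ patterns are independent and uniform in $\{1,\dots,S\}$. Let $\eta_i^\mu\in\mathbb R^S$ have entries $\eta_i^{\mu k}=\delta_{\xi_i^\mu k}-1/S$. For $i\ne j$ the couplings are

$$J_{ij}^{kl}=\frac{c_{ij}}{C(1-1/S)}\sum_{\mu=1}^p\eta_i^{\mu k}\eta_j^{\mu l}.\tag{1}$$

The connections $c_{ij}=c_{ji}$ are independent of each other and of the patterns, and equal $1$ with probability $C/(N-1)$ and $0$ otherwise. The overlap of the activity $\sigma$ with memory $\mu$ is

$$m_\mu=\frac1{N(1-1/S)}\sum_{i,k}\eta_i^{\mu k}\sigma_i^k .$$

### B. Adaptive dynamics

With $\beta=1/T$, the activities are

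$$\sigma_i^k=\frac{e^{\beta r_i^k}}{\sum_{l=1}^Se^{\beta r_i^l}+e^{\beta(U+\theta_i^0)}},$$

and the inputs and thresholds obey

$$\begin{aligned}
\tau_1\dot r_i^k&=\sum_{j\ne i}\sum_lJ_{ij}^{kl}\sigma_j^l+w\Big(\sigma_i^k-\frac1S\sum_l\sigma_i^l\Big)-\theta_i^k-r_i^k,\\
\tau_2\dot\theta_i^k&=\sigma_i^k-\theta_i^k,\qquad \tau_3\dot\theta_i^0=\sum_k\sigma_i^k-\theta_i^0 .
\end{aligned}\tag{2}$$

Sums over states run from $1$ to $S$. We measure time in units of $\tau_2$ and write $\varepsilon=\tau_1/\tau_2$. The time constant $\tau_3\in(0,\infty)$ is arbitrary.

## III. Latching sequences

### A. Sustained latching along any sequence

A *cue* is a vector $n\in\mathbb R^p$. It sets $r_i(0)=\sum_\mu n_\mu\eta_i^\mu$ in a network whose adaptive thresholds are all zero. Memory $\mu$ is *retrieved* when $m_\mu>3/4$. The *latching sequence* lists the retrieved memories in order, counting consecutive retrievals of one memory once.

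**Theorem 1.** *Let $S\ge3$. There are $K,T_0>0$, depending only on $S$, with the following property. Let $0<T<T_0$ and $\delta>0$, and let $\varepsilon<\varepsilon_0(S,T,\delta)$. Then there is $\zeta>0$, independent of $N$, such that if*

$$|w|\le\zeta,\qquad e^{U/T}\le\zeta,\qquad 3\le p\le\zeta C,\qquad \ln^2N\le C\le N-1,$$

*the following holds with probability tending to one as $N\to\infty$.*

*Every infinite sequence $\mu_1,\mu_2,\dots$ with $\mu_{j+1}\ne\mu_j$ is the latching sequence of some cue with $|n|\le\delta$. More precisely, time divides into consecutive steps such that:*

1. *step $j$ lasts at most $3\ln\beta$;*
2. *throughout step $j$, every overlap other than $m_{\mu_j}$ is below $0.72$;*
3. *for a time at least $\frac12\ln\beta$ in step $j$, $m_{\mu_j}\ge1-KT$ and the vector of all other overlaps has Euclidean norm at most $T$.*

*Every periodic sequence is also realized, with properties 1–3, by a periodic orbit.*

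**Corollary.** *On the same event:*

*(a) every finite word without immediate repetitions begins the latching sequence of an open set of cues;*

*(b) uncountably many cues are limits of cues with different latching sequences;*

*(c) the flow (2), on a compact absorbing set, has topological entropy at least $\ln(p-1)/(3\ln\beta)$.*

*Proof.* Part (a) follows from continuity and the margins in properties 2 and 3. For (b), choose one cue per sequence. An uncountable subset of $\mathbb R^p$ has only countably many isolated points.

For (c), suppose the trajectories of two sequences $\mu,\mu'$ have overlaps within $0.1$ of each other up to time $3k\ln\beta$. Let $t_j,t_j'$ be times at which property 3 holds in their respective $j$th steps. Fix $j\le k$, and say $t_j\le t_j'$. At times $t_1,\dots,t_j$ the second trajectory is in steps labelled $\mu_1,\dots,\mu_j$. These are $j$ distinct steps among its first $j$, so $\mu_j'=\mu_j$. Hence there are at least $(p-1)^k$ separated trajectories. ∎

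### B. One latching step

Let memory $\nu$ be retrieved. Adaptation eventually expels every unit from the state $\xi_i^\nu$, and its activity spreads over the other $S-1$ states. For $S\ge3$ this configuration is unstable towards every other memory.

If the network nevertheless stays balanced there, the threshold of the tired state falls and the others rise. They meet at one moment, the same in all units. A memory that ignites just then finds a network that has almost forgotten $\nu$, so the step can be repeated.

Staying balanced requires $p-1$ conditions. The preceding transition supplies $p-1$ adjustable quantities: its timing, and the faint activation of the $p-2$ memories not involved in it. Each leaves a trace in the thresholds. We shall show that these traces have definite signs, and that they outweigh everything left over from earlier steps.

## IV. An analytical approach

Positive constants $K,c$ depend only on $S$, and $K_T$ also on $T$. They may change from line to line. We take $T$ small, and we may decrease $\delta$.

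The symbol $o(1)$ denotes a quantity that, at fixed $S$ and $T$, can be made arbitrarily small by choosing first $\delta$, then $\varepsilon$, then $\zeta$ small. All estimates are uniform in $N$, $p$ and the memories involved. Differential inequalities for norms hold almost everywhere.

### A. The signal and noise from the network

Consider families $y=(y_i)$ of vectors in $\mathbb R^S$ with zero sum, with inner product

$$\langle y,y'\rangle=\frac1{N(1-1/S)}\sum_iy_i\cdot y_i' .$$

Then $\|\eta^\mu\|=1$. Put $Hn=\sum_\mu n_\mu\eta^\mu$, with adjoint $H^*$, and

$$F(r)_i^k=\frac{e^{\beta r_i^k}}{\sum_le^{\beta r_i^l}}-\frac1S .$$

The map $F$ is the gradient of a convex function, hence monotone. It is $\beta$-Lipschitz, and $\|F\|\le1$.

Let $\Pi_\parallel^\nu$ project each $y_i$ onto $\eta_i^\nu$, and let $\Pi_\perp^\nu=1-\Pi_\parallel^\nu$. We write $\Pi$ for either of these or the identity. Set

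$$\rho=\frac1{S-1},\qquad \rho'=1-\rho\ge\frac12 .$$

**Lemma 1.** *Let $\Psi(k,Y)$ be a function of a state $k$ and of $Y\in\mathbb R^{2S}$, with $|\Psi(k,Y)-\Psi(k,Y')|\le\mathrm{const}\,(1+|Y|+|Y'|)|Y-Y'|$. Let $\iota>0$. If $p/N$ is small enough, then with probability tending to one $\|H\|\le2$, and*

$$\frac1N\sum_i\Psi\big(\xi_i^\nu,(Hn)_i,(Hn')_i\big)$$

*is within $\iota$ of its expectation for all $\nu$ and all $|n|,|n'|\le2$.*

*Proof.* Hoeffding's inequality gives

$$\Pr\big(|(Hn)_i|>t|n|\big)\le2Se^{-ct^2}.\tag{3}$$

The summands are thus independent and subexponential, uniformly in $p$. By Bernstein's inequality, a fixed deviation at fixed $\nu,n,n'$ has probability $e^{-\mathrm{const}\,N}$. A net of fixed mesh has $e^{\mathrm{const}\,p}$ points, so a union bound covers it. Applied to $\|Hn\|^2$, this gives $\|H\|\le2$. Cauchy–Schwarz then shows that the average and its expectation are Lipschitz in $(n,n')$, uniformly in $N$ and $p$, which extends the bound off the net. ∎

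We may therefore assume that

$$\begin{aligned}
&\|H^*H-1\|\le\varepsilon^2,\\
&|\langle\Pi_\parallel^\nu Hv,Hv'\rangle-\rho\,v\cdot v'|\le\varepsilon^2|v||v'| &&(v_\nu=v_\nu'=0),\\
&|H^*\Pi F(Hn)-\mathbb E\,H^*\Pi F(Hn)|\le\varepsilon^2 &&(|n|\le2),\\
&\tfrac1N\textstyle\sum_i\big(|(Hv)_i|-\delta^{-1/2}\big)_+^2=o(1) &&(|v|\le1).
\end{aligned}\tag{4}$$

The last line controls linearization errors. The remainder $R=F(r+y)-F(r)-DF(r)y$ satisfies $|R_i|\le K_T\min(|y_i|,|y_i|^2)$. We obtain

$$\begin{aligned}
|H^*\Pi R|&=o(\|y\|)&&\text{if }\|y\|\le4\delta,\\
\|R\|&=o(|v_1|+|v_2|)&&\text{if }y=\Pi^\nu_\parallel Hv_1+\Pi^\nu_\perp Hv_2,\ \ |v_1|,|v_2|\le2\delta .
\end{aligned}\tag{5}$$

For the first line, test against a unit vector $v$ and split $|(Hv)_i|$ at $\delta^{-1/2}$. The two parts contribute $K_T\delta^{-1/2}\|y\|^2$ and $o(\|y\|)$. For the second, use $\min(x,x^2)\le bx+(x-b)_+$ with $b=\delta^{-1/2}(|v_1|+|v_2|)$.

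For the dilution we use the following consequence of Ref. [17]. Let a square matrix of size $N$ have centred entries bounded by $s_*$, independent up to symmetry, with variances summing to at most $s^2$ in each row and column. Then its norm is at most a constant times $s+s_*\sqrt{\ln N}$, with probability tending to one.

Condition on the patterns, and apply this to the two triangular halves of each centred matrix $(J_{ij}^{kl})_{ij}$. Hoeffding's inequality gives $s_*\le K\sqrt{p\ln N}/C$ with probability tending to one, and $\|H\|\le2$ gives $s^2\le Kp/C$. The conditional mean of $J$ differs from $HH^*$ by at most $Kp/N$ in norm. Hence

$$\|J-HH^*\|\le K\sqrt{p/C}.$$

Let $\bar r_i,\bar\theta_i$ be the means of $r_i^k,\theta_i^k$ over $k$. The coupling and feedback terms have zero mean, so $\varepsilon\dot{\bar r}_i=-\bar\theta_i-\bar r_i$. Thus the flow maps the closure of the box

$$|\bar r_i|<3,\qquad|\bar\theta_i|<2,\qquad|\theta_i^0|<2\tag{6}$$

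into the box. There the quiescent state has activity at most $e^{\beta(U+5)}$.

From now on $r$ and $\theta$ denote the zero-sum parts. Write $r=Hn-\vartheta$, where $n$ is a running average of the overlaps. For small $\zeta$, Eq. (2) becomes

$$\varepsilon\dot n=H^*F(r)-n,\qquad\varepsilon\dot\vartheta=\theta-\vartheta+e_1,\qquad\dot\theta=F(r)-\theta+e_2 .\tag{7}$$

The errors $e_1,e_2$ are smooth functions of the full state, with norms at most $\varepsilon^2$. The overlaps are $H^*F(r)+O(\varepsilon^2)$.

### B. The single unit terms

When $r=d\,\eta^\nu$, each unit has activity $\sigma_1=e^{\beta d}\sigma_2$ in the state $\xi_i^\nu$, and $\sigma_2=1/(e^{\beta d}+S-1)$ in each other state. Then

$$F(d\eta^\nu)=f(d)\eta^\nu,\qquad DF(d\eta^\nu)=\chi_\parallel\Pi^\nu_\parallel+\chi_\perp\Pi^\nu_\perp,$$

where

$$f=1-S\sigma_2,\qquad\chi_\perp=\beta\sigma_2,\qquad\chi_\parallel=f'=S\sigma_1\chi_\perp .$$

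The gain felt by any other memory is $g=\rho\chi_\parallel+\rho'\chi_\perp$.

Let $d_+\approx1$ be the largest root of $f(d)=d$. Let $d_f$ and $d_1<d_f$ be the largest roots of $f'=1$ and $f'=1.1$. Both equal $T\ln\beta+O(T)$, and $1-f\le KT$ for $d\ge d_1$. Since $\rho+\rho'/S=2/S\le2/3$,

$$\begin{aligned}
&g\le0.8,\quad\chi_\perp\le\chi_\parallel\le1.1&&(d\ge d_1),\\
&g\ge c\beta&&(d\le0),\\
&\chi_\parallel\le1,\quad|f+\rho|\le e^{-c\beta}&&(d\le-\rho/2).
\end{aligned}\tag{8}$$

### C. Transitions

While $\theta$ is negligible, $n$ follows in the fast time $s=t/\varepsilon$ the deterministic flow

$$\frac{dn}{ds}=M(n)-n,\qquad M(n)=\mathbb E\,H^*F(Hn).\tag{9}$$

The map $M$ does not depend on $N$. It is the gradient of a convex function symmetric in the entries of $n$. It is $\beta$-Lipschitz, and $|M|\le1$ by Bessel's inequality.

By independence, $M_\kappa=0$ when $n_\kappa=0$. Hence $M_\kappa$ has the sign of $n_\kappa$, and $|M_\kappa|\le\beta|n_\kappa|$. The flow preserves the sign of each entry and the order of any two entries.

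Fix an outgoing memory $\mu$ and an incoming memory $\nu$, and let $L$ be the set of the others. Write $\mathbf e_\nu$ for the $\nu$th basis vector. Given a seed $\gamma>0$, call an orbit of (9) *admissible* if

$$n_\nu(0)=\gamma,\qquad-1\le n_\mu(0)\le0,\qquad\sup_{s\ge0}|n_L(s)|\le\sqrt T .$$

**Lemma 2.** *For $\delta<\sqrt T$ there is $\gamma\in(0,\delta/2)$, independent of $p$, such that every admissible orbit has these properties.*

*(i) $|n_L(0)|<\delta/2$, and $n(s)\to d_+\mathbf e_\nu$ exponentially, uniformly in $p$ and in the orbit.*

*(ii) $\int_0^\infty\|F(Hn)-M_\mu\eta^\mu-M_\nu\eta^\nu\|\,ds\le K\ln\beta$.*

*(iii) $M_\kappa\le2^{-1/2}$ for all $\kappa\ne\nu$.*

*(iv) For $\kappa\in L$, the traces*

$$A_\kappa^*=\frac1\rho\int_0^\infty\mathbb E\langle F(Hn),\Pi_\parallel^\nu\eta^\kappa\rangle ds,\qquad B_\kappa^*=\frac1{\rho'}\int_0^\infty\mathbb E\langle F(Hn),\Pi_\perp^\nu\eta^\kappa\rangle ds$$

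*vanish or have the sign of $n_\kappa(0)$. If $\sup|n_L|=\sqrt T$, then $|\rho A^*+\rho'B^*|\ge\sqrt T/2$.*

*Proof.* Expectations involve a single unit, whose states in the patterns we call $x_\kappa$. The orbit passes through three stages.

*Ignition.* Let $v=(n_\nu,n_L)$, and let $h$ be the value of $Hv$ at this unit. Then

$$v\cdot M=\frac{\beta S}{S-1}\,\mathbb E\int_0^1\operatorname{Var}_\lambda(h)\,d\lambda,$$

where the variance of the entries of $h$ is taken under the activities at input $n_\mu\eta^\mu+\lambda h$. Since $n_\mu\le0$, every state other than $x_\mu$ has activity at least $e^{-2}/S$ for $\lambda\le T/|h|$. For those $\lambda$ the variance is at least $c|\Pi_\perp^\mu h|^2$. Using $\mathbb E\|\Pi_\perp^\mu Hv\|^2=\rho'|v|^2$ and (3), we find

$$v\cdot M\ge c_0\min(\beta|v|^2,|v|)$$

with $0<c_0(S)\le1$. Until $|v|=c_0/2$, therefore,

$$\frac{d|v|}{ds}\ge\frac{c_0}2\min(\beta|v|,1).\tag{10}$$

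At the end of this stage $n_\nu\ge c_0/4$. If $|n_L(0)|\ge\delta/2$, the stage would last a time bounded in terms of $\delta$ and $T$. As $n_\nu\le\gamma e^{\beta s}$, this is impossible for small $\gamma$.

*Capture.* By (3), the field of $n_L$ is smaller than any given constant, except with probability $e^{-c\beta}$. So, while $n_\nu\ge c_0/4$, a unit with $x_\mu\ne x_\nu$ has mean activity at least $1-e^{-c\beta}$ in state $x_\nu$. This gives $M_\nu\ge\rho'-e^{-c\beta}$, and $n_\nu$ stays above $c_0/4$. It also gives

$$M_\mu+M_\nu\ge\frac{S-3+2P}{S-1}-e^{-c\beta},$$

where $P$ is the mean activity of state $x_\nu$ given $x_\mu=x_\nu$.

Put $q=n_\mu+n_\nu$. At fixed $n_L$, the quantity $P$ increases with $q$ and equals $1/S$ at $q=0$ by symmetry. Lowering $q$ by $T$ divides it by at most $e$. With $c_1=2/(eS(S-1))$, it follows that

$$\frac{dq}{ds}\ge-q-e^{-c\beta}+c_1\mathbf 1\{q\ge-T\}.$$

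Hence $q\ge c_1/2$ after a time $K\ln\beta$, and from then on.

*Convergence.* On the convex set $\{n_\mu\le0,\ q\ge c_1/2,\ |n_L|\le\sqrt T\}$, state $x_\nu$ leads by $c_1/4$ except with probability $e^{-c\beta}$. Cauchy–Schwarz and (3) give $\|DM\|\le e^{-c\beta}$ there. So $|n-d_+\mathbf e_\nu|$ decays at rate at least $1/2$. This proves (i).

The integrand in (ii) vanishes on the $\mu$ and $\nu$ axes. It is therefore at most $K\min(1,\beta\,\mathrm{dist})$, with the distance taken to these axes. The first stage contributes at most $K$, by (10). Each of the others contributes at most $K\ln\beta$.

For (iii), preservation of order and (i) force $n_\kappa<n_\nu$. Convexity and symmetry then give $M_\kappa\le M_\nu$. The claim follows from $|M|\le1$.

For (iv), condition on all states but $x_\kappa$. Let $\sigma$ be the activity vector without the field of $\kappa$. If $x_\kappa=k$, that field changes $\sigma$ by $b_k(\mathbf e_k-\sigma)$, where $b_k$ has the sign of $n_\kappa$. Both $\Pi_\parallel^\nu\eta^\kappa$ and $\Pi_\perp^\nu\eta^\kappa$ attain their largest entry at $k$, so their products with $\mathbf e_k-\sigma$ are nonnegative. Both average to zero over $k$, so $\sigma$ itself contributes nothing. This gives the signs.

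Finally, $\rho A_\kappa^*+\rho'B_\kappa^*=\int_0^\infty M_\kappa ds$. Since $M_\kappa$ has constant sign, $|n_\kappa(s)|\le|n_\kappa(0)|+|\int_0^\infty M_\kappa ds|$. The last claim follows. ∎

We now describe the states from which the transition $\mu\to\nu$ may start. Their coordinates are $X=(u,z)$, with

$$u=(n_L(0),u_\mu)\in\mathbb R^{p-1},\qquad z=(n_\mu(0),\theta^{\rm in},\ell,\bar r,\bar\theta,\theta^0).$$

The corresponding state has $n_\nu(0)=\gamma$ and

$$\theta=\varphi^*(X)\eta^\mu+\theta^{\rm in},\qquad\vartheta=\theta-\ell,\qquad\varphi^*(X)=\varepsilon\Big(u_\mu-\int_0^\infty M_\mu\,ds\Big).\tag{11}$$

The integral is taken along (9). Thus $u_\mu$ measures the timing of the transition, and $u$ collects the adjustable quantities of Sec. III B.

Let $V$ be the open convex set of $z$ satisfying (6) and

$$-1<n_\mu(0)<0,\qquad\|\theta^{\rm in}\|<T^{2/3}\varepsilon,\qquad\|\ell\|<4\varepsilon .$$

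Define

$$D=\{X:\ z\in V,\ \ |u_\mu|<\ln^2\beta,\ \ \sup_s|n_L(s)|<\sqrt T\}.$$

This set is bounded and contains $\{0\}\times V$. It is open, because orbits depend continuously on their initial points and contract near $d_+\mathbf e_\nu$. Orbits from its closure $\bar D$ are admissible, and $\varphi^*$ is continuous there.

Call $X\in\bar D$ an *exit point* if $|u_\mu|=\ln^2\beta$ or $\sup|n_L|=\sqrt T$. Exit points have $u\ne0$. Every other boundary point of $D$ has $z\in\partial V$.

The first step of a sequence has no outgoing memory. There $L$ has $p-1$ elements, $X=u=n_L(0)$, and the state is the cue $n(0)$, which has norm below $\delta$. Lemma 2 covers this case through a fictitious pattern $\mu$ with $n_\mu=0$. All terms involving $\mu$ or $z$ are then dropped.

### D. Near a retrieved memory

Start (7) from $X\in\bar D$. Choose $s_1=s_1(T,\delta)\ge2\ln(1/\delta)$ so that every admissible orbit is within $\delta/4$ of $d_+\mathbf e_\nu$ from time $s_1/2$ on.

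Up to fast time $s_1$, both $\theta$ and $\vartheta$ are $O(\varepsilon)$, with constants depending on $T$ and $\delta$. By (4) and Gronwall's inequality, $n$ follows (9) up to $o(1)$. Consequently $\theta$ gains $\varepsilon\int_0^{s_1}F(Hn)ds+o(\varepsilon)$. Also,

$$\varepsilon\frac d{dt}(\theta-\vartheta)=-(\theta-\vartheta)+\varepsilon\dot\theta-e_1,\tag{12}$$

so $\theta-\vartheta=\varepsilon d_+\eta^\nu+o(\varepsilon)$ at fast time $s_1$.

Call this moment $t=0$. We separate the motion along $\eta^\nu$ by introducing scalars

$$\dot\varphi=f(d)-\varphi,\qquad\varepsilon\dot\psi=\varphi-\psi,\qquad d=n_\nu-\psi,$$

with $\varphi(0)=\varepsilon\int_0^{s_1}M_\nu ds$ and $\psi(0)=\varphi(0)-\varepsilon d_+$.

From now on $v$ is $n$ without its entry $\nu$, and $H_\circ^*$ is $H^*$ without that entry. Put

$$\theta'=\theta-\varphi\eta^\nu,\quad\vartheta'=\vartheta-\psi\eta^\nu,\quad A=\frac1\rho H_\circ^*\Pi_\parallel^\nu\theta',\quad B=\frac1{\rho'}H_\circ^*\Pi_\perp^\nu\theta' .$$

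Then $r=d\eta^\nu+Hv-\vartheta'$ and $|v(0)|\le\delta/2$. By (11),

$$\theta'(0)=\theta^{\rm in}+\varepsilon u_\mu\eta^\mu+\varepsilon\int_0^{\infty}\big(F(Hn)-M_\mu\eta^\mu-M_\nu\eta^\nu\big)ds+o(\varepsilon).$$

Lemma 2 and (4) therefore give $\|\theta'(0)\|\le2\varepsilon\ln^2\beta$ and

$$\begin{aligned}
|A_L(0)-\varepsilon A^*|+|B_L(0)-\varepsilon B^*|&\le K\varepsilon T^{2/3},\\
|A_\mu(0)-\varepsilon u_\mu|+|B_\mu(0)-\varepsilon u_\mu|&\le K\varepsilon\ln\beta .
\end{aligned}\tag{13}$$

We work while $|v|$, $\|\theta'\|$ and $\|\theta'-\vartheta'\|$ are at most $\delta$. The estimates below improve these bounds until the stopping time $t_3$ of Lemma 4, so by continuity they hold until then.

The difference $\theta'-\vartheta'$ obeys (12) with primes, and $\|\dot\theta'\|=o(1)$. It therefore remains $o(\varepsilon)$. By (4) and (5),

$$\varepsilon\dot d=f(d)-d-\varphi+o(1),\qquad\dot\varphi=f(d)-\varphi,\tag{14}$$

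and

$$\begin{aligned}
\varepsilon\dot v&=(g-1)v-\rho\chi_\parallel A-\rho'\chi_\perp B+E,\\
\dot A&=\chi_\parallel(v-A)-A+E,\\
\dot B&=\chi_\perp(v-B)-B+E .
\end{aligned}\tag{15}$$

Each $E$ stands for an error of norm $o(|v|+\|\theta'\|+\varepsilon)$. Apart from these errors, all memories obey the same three scalar equations.

To control the whole of $\theta'$ we use the monotonicity of $F$. For any differentiable curve $\hat\theta(t)$, it gives

$$\begin{aligned}
\frac d{dt}\|\theta'-\hat\theta\|\le{}&-\|\theta'-\hat\theta\|+o(\varepsilon)\\
&+\Big\|F(d\eta^\nu+Hv-\hat\theta)-F(d\eta^\nu)-\hat\theta-\frac{d\hat\theta}{dt}\Big\| .
\end{aligned}\tag{16}$$

### E. Retrieval and collapse

**Lemma 3.** *The variable $d$ first reaches $d_1$ at a time $t_1\in[\frac12\ln\beta,2\ln\beta]$. It then crosses $-\rho/2$ transversally at a time $t_2\le t_1+K_T\varepsilon$. At $t_2$,*

$$\varphi\ge\tfrac12,\qquad|v|\le K_T\varepsilon,\qquad\|\theta'\|\le K\varepsilon T\ln^3\beta .$$

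*If $X$ is an exit point, then $|v(t_2)|\ge\varepsilon$, and the segment from $v(t_2)$ to $-u$ avoids the origin.*

*Proof. The retrieved memory.* Equation (14) is a planar relaxation system [18]. The function $f(d)-d$ decreases for $d>d_f$, and $(\varphi-\varepsilon d)^{\boldsymbol\cdot}=d+o(1)$ is positive until $t_1$. So, up to $o(1)$, the solution follows the branch $\varphi=f(d)-d$ with speed $\dot\varphi=d$, as far as the fold $\varphi_f=f(d_f)-d_f$.

Once $\varphi$ exceeds $\varphi_f$ by any fixed margin, $d$ falls to $d_1$ in time $O(\varepsilon)$. Hence $\varphi(t_1)=\varphi_f+o(1)$. On $[-\rho/2,d_1]$ the function $f(d)-d-\varphi_f$ is strictly negative. Thus $d$ decreases through this interval in time at most $K_T\varepsilon$.

On the branch, $1-\varphi=d+1-f$ lies between $d$ and $2d$, and $1-\varphi_f=T\ln\beta+O(T)$. This gives the bounds on $t_1$, together with

$$e^{-t_1}\le KT\ln\beta,\qquad\int_0^{t_1}\chi_\parallel dt\le\int_{d_f}^{d_+}\frac{f'(x)}x\,dx+o(1)\le\frac K{\ln\beta}.\tag{17}$$

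*Decay of the traces.* Let $\Theta(t)=\sup_{t'\le t}e^{t'}\|\theta'(t')\|$. For $t\le t_1$, Eqs. (8) and (15) give

$$|v(t)|\le|v(0)|e^{-t/6\varepsilon}+Ke^{-t}\Theta(t)+o(\varepsilon).$$

With $\hat\theta=0$, the last term of (16) is at most $(2\chi_\parallel+o(1))|v|$, by (5). Integrating and using (17),

$$\Theta(t)\le\Theta(0)+\frac K{\ln\beta}\Theta(t)+o(\varepsilon).$$

So $\Theta\le3\varepsilon\ln^2\beta$. On $[t_1,t_2]$, the vector $v$ remains $O(\varepsilon)$ and $\theta'$ changes by $O(\varepsilon^2)$, at fixed $T$. This proves the bounds at $t_2$.

The errors in (15) are now known to be $o(\varepsilon)+o(1)e^{-t/6\varepsilon}$. Repeat the argument in (15) for either block of coordinates, $I=L$ or $I=\{\mu\}$. It shows that up to $t_2$ the vectors $e^tA_I$ and $e^tB_I$ move by at most

$$\frac K{\ln\beta}\big(|A_I(0)|+|B_I(0)|\big)+o(\varepsilon).\tag{18}$$

*Effect of the traces.* Define

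$$Q(t)=\frac1\varepsilon\exp\Big(-t+\frac1\varepsilon\int_t^{t_2}(g-1)\Big),\qquad W=\int_0^{t_2}Qg\,dt,\qquad\omega=\frac1W\int_0^{t_2}Q\rho\chi_\parallel dt .$$

We claim that

$$c\le\omega\le1-c,\qquad W\ge e^{c\beta}.\tag{19}$$

The upper bound on $\omega$ follows from $\chi_\parallel\le S\chi_\perp$. For the rest, let $t'\in(t_1,t_2)$ be the time at which $\rho'\chi_\perp=2$.

After $t'$ we have $g\ge2$, so $Qg\le-2\varepsilon\dot Q$ and $\int_{t'}^{t_2}Qg\le2\varepsilon Q(t')$. On $[t'-\varepsilon,t']$ we have $\chi_\parallel\ge1/2$ and $Q\ge Q(t')/e$, so $\int_0^{t'}Qg\ge c\varepsilon Q(t')$. Before $t'$ we have $\chi_\parallel\ge g$. Together these give $\omega\ge c$.

The passage from $d=0$ to $d=-\rho/2$ takes a time at least $c\varepsilon$, with $g\ge c\beta$. Hence $\varepsilon Q(t')\ge e^{c\beta}$, which completes (19).

Now solve the first line of (15) by variation of constants. The kernel $Q$ decays at rate at least $1/(6\varepsilon)$ backwards from $t_1$, so $v(0)$ and the errors contribute $o(\varepsilon)$. We obtain

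$$-\frac{v_I(t_2)}W=\omega A_I(0)+(1-\omega)B_I(0)+R_I,\tag{20}$$

with $|R_I|$ bounded as in (18).

Suppose $\sup|n_L|=\sqrt T$, and put $Y=\omega A^*+(1-\omega)B^*$. By Lemma 2(iv) and (19) there is no cancellation, so

$$|Y|\ge c(|A^*|+|B^*|)\ge c\sqrt T,\qquad Y\cdot u_L\ge0 .$$

Since $T^{2/3}\ll\sqrt T$, Eqs. (13) and (20) give $|v_L(t_2)/(\varepsilon W)+Y|\le|Y|/2$. Thus $Y\cdot v_L(t_2)<0$.

Suppose instead that $|u_\mu|=\ln^2\beta$. The same equations give $|v_\mu(t_2)/(\varepsilon W)+u_\mu|\le K\ln\beta$, so $u_\mu v_\mu(t_2)<0$.

In both cases $|v(t_2)|\ge\varepsilon$ by (19). As $u\ne0$, the segment avoids the origin. ∎

### F. The interval between two memories

**Lemma 4.** *Let $\varphi^*=o(1)$ be given, and let $t_3$ be the first time after $t_2$ at which $|v|=\delta$ or $\varphi=\varphi^*$. Then $t_3-t_2\le K$, and $t_3$ is continuous in $(X,\varphi^*)$. At $t_3$,*

$$Z=(n_\nu,\ \theta',\ \theta-\vartheta,\ \bar r,\ \bar\theta,\ \theta^0)\in V .$$

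*If $X$ is an exit point, $|v|$ increases on $[t_2,t_3]$ and $|v(t_3)|=\delta$.*

*Proof.* By (8) and (14), $d$ stays below $-\rho/2$ and $\dot\varphi\le-\rho/2$. So $t_3-t_2\le K$. From (15),

$$\varepsilon\frac{d|v|}{dt}\ge c\beta|v|-K\beta\|\theta'\|-o(\varepsilon).\tag{21}$$

Since $|v|\le\delta$, integration gives

$$\mathcal I(t):=\int_{t_2}^t|v|\le K\int_{t_2}^t\|\theta'\|+o(\varepsilon).\tag{22}$$

We need a converse bound whose constant does not depend on $T$. Let $\hat A,\hat B$ solve the last two lines of (15) without errors, starting from zero at $t_2$. Then $|\hat A|\le\mathcal I$ and $|\hat B|\le\beta\mathcal I$, and both norms are at most $\delta$. Put

$$\hat\theta=\Pi_\parallel^\nu H\hat A+\Pi_\perp^\nu H\hat B .$$

This curve solves $d\hat\theta/dt=DF(d\eta^\nu)(Hv-\hat\theta)-\hat\theta$. Hence (5) and (16) give

$$\|\theta'-\hat\theta\|\le\|\theta'(t_2)\|+o(\mathcal I+\varepsilon).$$

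Directly from (7) and (4),

$$\frac d{dt}H_\circ^*\theta'=\varepsilon\dot v+v-H_\circ^*\theta'+O(\varepsilon^2),$$

so $|H_\circ^*\theta'|\le2\|\theta'(t_2)\|+\mathcal I+o(\varepsilon)$. Also $H_\circ^*\hat\theta=\rho\hat A+\rho'\hat B+o(\mathcal I)$, by (4). Solving this for $\hat B$ removes the factor $\beta$ from its bound, and yields

$$\|\theta'\|\le K\big(\|\theta'(t_2)\|+\mathcal I\big)+o(\varepsilon).$$

With (22), Gronwall's inequality and Lemma 3,

$$\|\theta'\|\le K\varepsilon T\ln^3\beta+o(\varepsilon)<T^{2/3}\varepsilon\qquad\text{on }[t_2,t_3].\tag{23}$$

By (21) and (23), $|v|$ grows at rate at least $c\beta/\varepsilon$ whenever $|v|\ge\varepsilon$. Both stopping conditions are therefore met transversally, and $t_3$ is continuous. From an exit point, $|v|$ reaches $\delta$ in time $o(1)$, while $\varphi$ is still far from $\varphi^*$.

In all cases $(t_3-t_2)/\varepsilon\to\infty$ as $\varepsilon\to0$, since either $|v|$ must grow from $K_T\varepsilon$ to $\delta$, or $\varphi$ must fall by a fixed amount. Because $\varepsilon\dot n_\nu=f(d)-n_\nu+o(1)$, the value $n_\nu(t_3)$ is close to $-\rho$. Equation (12) gives $\|\theta-\vartheta\|\le3\varepsilon$. With (6) and (23), this shows $Z\in V$. ∎

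### G. Chaining the steps

*Proof of Theorem 1.* Fix a word $\mu_1,\dots,\mu_k$. Let $D_j$ be the set $D$ for the transition into $\mu_j$.

Given $X_j\in\bar D_j$ and $X_{j+1}\in\bar D_{j+1}$, run the network from $X_j$ until the time $t_3$ of Lemma 4, with $\varphi^*=\varphi^*(X_{j+1})$. Let $Z_j\in V$ be the resulting vector. Let $v^*$ be the vector $n(0)$ of $X_{j+1}$ without its entry $\mu_j$. By Lemma 2(i), $|v^*|<\delta$. Put

$$G_j=v(t_3)-v^* .$$

Both $G_j$ and $Z_j$ are continuous in $(X_j,X_{j+1})$. We solve

$$G_j=0,\qquad z_{j+1}-Z_j=0\qquad(1\le j<k),\qquad u_k=0\tag{24}$$

on $\prod_jD_j$. There are as many equations as unknowns.

Deform all the equations simultaneously. Move each $Z_j$ along a straight line to a fixed point $z^0\in V$. Deform each $G_j$ in three stages:

1. shrink $v^*$ to zero;
2. move the time at which $v$ is evaluated back from $t_3$ to $t_2$;
3. move along the segment from $v(t_2)$ to $-u_j$.

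No zero occurs on the boundary of $\prod_jD_j$ during the deformation. At a boundary point, some $X_j$ either has $z_j\in\partial V$ or is an exit point. In the first case the equation for $z_j$ fails, because $V$ is open and convex. In the second case, if $j<k$, the deformed $G_j$ is nonzero by Lemmas 3 and 4. If $j=k$, then $u_k\ne0$.

The final system is $u_j=0$, $z_j=z^0$, and has Brouwer degree $\pm1$. Hence (24) has a solution.

At a solution, $|v(t_3)|=|v^*|<\delta$, so each step stops at $\varphi=\varphi^*(X_{j+1})$. By (11), its final state is exactly the state described by $X_{j+1}$. The steps therefore join into one trajectory of (2), which starts from the cue $X_1$.

For an infinite sequence, let $k\to\infty$ and take a diagonal subsequence in the compact sets $\bar D_j$. The matching equations persist by continuity. For a periodic sequence, take the indices modulo the period and omit the equation $u_k=0$. The same deformation then gives a periodic orbit.

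Each step lasts at most $\varepsilon s_1+2\ln\beta+K\le3\ln\beta$. During a transition the overlaps equal $M(n)+o(1)$, and Lemma 2(iii) applies. Afterwards $m_{\mu_j}=f(d)+o(1)$, and the vector of other overlaps has norm $o(1)$. On $[0,t_1]$ we have $f(d)\ge1-KT$, and $t_1\ge\frac12\ln\beta$. This proves properties 1–3. ∎

## V. Implications and further work

In the regime of Theorem 1, a network that has learned only isolated, uncorrelated memories can produce every ordering of them. It needs no asymmetric couplings, no noise and no input after the cue. Since $p$ may be proportional to $C$, the lower bound on the entropy grows like the logarithm of the connectivity. The sensitivity to the cue that Ref. [6] observed in simulations is thus a provable property of the same equations, although at other parameter values.

### A. Latching and recursion

The repertoire includes sequences with nested dependencies of unbounded depth. In this limited sense, latching has the unlimited productivity proposed in Ref. [5]. However, all the structure resides in the cue, and ungrammatical sequences are available along with grammatical ones. In this regime, a latching account of syntax would have to explain how the repertoire is restricted.

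The proof also identifies a role for the number of local states. It uses $S\ge3$ both to keep other memories silent until the current one collapses, and to make them unstable afterwards, through the tie among the remaining states. This parallels the finding of Ref. [8] that multi-state units favour structured transitions. We make no claim for $S\le2$.

### B. What remains open

The theorem assumes dense patterns, an almost empty quiescent state and weak local feedback, and its constants are small and not explicit. It does not cover the sparse networks with $U>0$ simulated in Ref. [6], and it does not locate their boundary between finite and infinite latching.

The trajectories constructed here are strongly unstable, as Eq. (21) shows, so long words require very precise cues. We have not determined what a randomly chosen cue does. It remains open whether the chaotic set lies inside an attractor at higher load. It also remains open whether, when the quiescent state is stable, escape from such a set explains the nearly exponential distribution of sequence lengths found in Ref. [6].
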